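# Momentum Helps Unless Projection Is Optimal: A Dichotomy for Per-Token Associative Memory under Positive Reversible Access

Claude

*Autonomous unpublished manuscript*

## Abstract

An associative memory with a fixed noiseless target can be updated once per token by the delta rule or by heavy-ball momentum. We determine when momentum is better, for keys of any dimension and geometry. Let the keys follow a finite irreducible reversible Markov chain with nonnegative spectrum, and let the initial error be isotropic. Then exactly one of two things happens. Either small momentum strictly lowers the reconstruction risk of the best key-dependent gain at a geometric query time, for all but finitely many query rates, or plain projection is optimal among all rules that fix the weights of each key on arrival. For independent keys, the second case occurs exactly when every key is an eigenvector of $\Sigma=\mathbb E\,kk^\top$.

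For independent keys spanning $\mathbb R^d$, we also give an explicit bound under the associative query. Every delta rule, however its gains adapt, has cumulative risk at least $d$. Momentum goes below $d$ for every coefficient $0<\eta<\omega/(\omega+4)$, where $\omega=\mathbb E[(k^\top\Sigma k)(k^\top\Sigma^{-1}k)]-1$. It gains at most a factor of four, and four is sharp.

Under the same access assumption, a similar dichotomy holds for the mean-square rate of SGD on every consistent least-squares problem. It can fail when the chain has a negative eigenvalue.

## 1 Introduction

A fast-weight layer stores key–value pairs in a matrix $W$ and answers a key $k$ with $Wk$. DeltaNet writes to this matrix by the delta rule, with a gain computed from the current token (Schlag et al., 2021; Yang et al., 2024). Titans (Behrouz et al., 2025) and MDN (Huang et al., 2026) pass the same write through a momentum buffer:

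$$S^+=\eta S+\theta\,(v-Wk)k^\top,\qquad W^+=W+S^+ .$$

The buffer doubles the state, and optimization theory gives little reason to pay for it at one sample per step. With small steps, momentum acts like a rescaled gain (Yuan et al., 2016). On Gaussian data it improves the rate of tuned SGD by at most a constant factor (Morwani et al., 2026). The general acceleration guarantee of Garg & Dereziński (2026) sets momentum to zero for small batches.

Anonymous (2027) compares the two rules by their retrieval error at a random query time. Its theorems concern continuous-time momentum and nearly collinear keys. With one update per token, it finds numerically that tuned momentum beats the tuned constant gain in every tested condition. It gives no theory for that regime and does not test tuned gain schedules there. This leaves the following question.

*With one update per token, on which key streams does momentum achieve something that tuning the gain cannot?*

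Our answer is a dichotomy. Under the assumptions listed below, heavy-ball momentum beats the tuned delta rule unless the delta rule is already optimal in a much larger class. No result needs a limit in the key angle, the step size or the dimension.

| Criterion | Access | Momentum strictly beats | Unless the baseline is optimal among |
|---|---|---|---|
| Reconstruction risk, isotropic error, all but finitely many query rates (Theorem 3.2) | reversible, nonnegative spectrum | the best key-dependent gain | all causal rules |
| Cumulative associative risk, isotropic error (Theorem 4.1) | independent | every adaptive gain rule, by an explicit margin | all causal rules |
| Mean-square rate, any consistent least-squares problem (Theorem 5.1) | reversible, nonnegative spectrum | any given constant step | all first-order rules |

The classes in the last column are given in Definition 2.2 and Section 5. Both contain Nesterov momentum, iterate averaging and step-size schedules.

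The proofs rest on time reversal. Under reversible access, the second moment of the error accumulated in the past and the cost of an error in the future satisfy the same equation. The effect of momentum pairs these two matrices, and so becomes a sum of squares. Appendix D discusses related work.

## 2 Preliminaries

### 2.1 Memory updates

Let $k_1,\dots,k_K\in\mathbb R^d$ be unit keys, and put $P_i=k_ik_i^\top$. Token $t\ge1$ presents the key $k_{X_t}$ and the value $W_\star k_{X_t}$. We follow one row $e_t\in\mathbb R^d$ of the error $W_t-W_\star$.

**Definition 2.1 (Momentum rule).** For gains $\theta=(\theta_1,\dots,\theta_K)$ and $\eta\in[0,1)$,

$$s_t=\eta s_{t-1}-\theta_{X_t}P_{X_t}e_{t-1},\qquad e_t=e_{t-1}+s_t,\qquad s_0=0. \tag{1}$$

The case $\eta=0$ is the delta rule, and $\eta=0$, $\theta\equiv1$ is *projection*. The *effective gain* is $\theta/(1-\eta)$.

Let $\mathcal F_t$ be generated by the initial error and $X_0,\dots,X_t$.

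**Definition 2.2 (Causal rules).** A rule is *causal* if, for every $n$,

$$e_n=e_0+\sum_{t=1}^n c_{t,n}\,k_{X_t}$$

with square-integrable, $\mathcal F_t$-measurable scalars $c_{t,n}$. It is an *adaptive delta rule* if $c_{t,n}$ does not depend on $n$.

Adaptive delta rules allow any real gains, and the gains may even depend on the target. Causal rules also include (1) and every other fixed linear filter of past writes.

### 2.2 Access model and retrieval risk

The chain $(X_t)_{t\ge0}$ is stationary, with kernel $T$ and law $\pi$.

**Assumption 2.3 (Positive reversible access).** The kernel $T$ is irreducible and reversible, and its eigenvalues are nonnegative.

This covers independent access and irreducible reversible chains that hold with probability at least $1/2$. It also covers every irreducible reversible continuous-time chain observed at equally spaced times.

The initial error is independent of the chain and isotropic, $\mathbb E\,e_0e_0^\top=I$. The query follows token $Q$, where $Q$ is independent of everything else and $\Pr(Q=t)=(1-p)p^{t-1}$ for some $p\in(0,1)$. With $\Sigma=\sum_i\pi_iP_i$, the reconstruction and associative risks are

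$$R=\mathbb E\|e_Q\|^2,\qquad R^{\rm assoc}=\mathbb E\,e_Q^\top\Sigma e_Q .$$

We write $R(\theta,\eta)$ for the reconstruction risk of (1).

Products of matrix families $U=(U_i)$ are taken state by state, and

$$(TU)_i=\sum_jT_{ij}U_j,\qquad \langle U,U'\rangle=\sum_i\pi_i\operatorname{tr}(U_i^\top U_i').$$

Reversibility makes $T$ self-adjoint for this inner product. Under Assumption 2.3, $\langle U,TU\rangle\ge0$, with equality only if $TU=0$.

## 3 Retrieval Risk Ordering under the Reconstruction Query

**The first variation.** Fix gains with $R(\theta,0)<\infty$, and put $A_i=I-\theta_iP_i$. Define $V$, $v$ and $B$ by

$$V=(1-p)I+p\,T(AVA),\qquad v_i=k_i^\top V_ik_i>0,\qquad B_i=\theta_iP_iV_iA_i. \tag{2}$$

**Proposition 3.1 (Effect of gain and momentum).** *For every reversible $T$,*

$$\partial_{\theta_i}R(\theta,0)=-\frac{2\pi_i}{1-p}\big(\|V_ik_i\|^2-\theta_iv_i^2\big), \tag{3}$$

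$$\frac{d}{d\eta}R\big((1-\eta)\theta,\eta\big)\Big|_{\eta=0}=-\frac{2p}{1-p}\langle B,TB\rangle-2\sum_i\pi_i\theta_i(\theta_i-1)v_i. \tag{4}$$

Let $\phi_\ell$ be the $\pi$-orthonormal access modes, with eigenvalues $t_\ell$. Then

$$\langle B,TB\rangle=\sum_\ell t_\ell\Big\|\sum_i\pi_i\phi_\ell(i)B_i\Big\|_F^2 .$$

Like the compatibility matrix of Anonymous (2027), this expression pairs access modes with key geometry. It is exact at every key separation.

**The dichotomy.** A *gain class* $\Theta$ consists of all gain vectors with $0\le\theta_i\le\Gamma$ that are constant on the cells of a fixed partition of the states, where $1\le\Gamma\le\infty$. Examples are constant gains, key-dependent gains in $[0,1]$, and key-dependent gains in $[0,2]$.

**Theorem 3.2 (Momentum helps or projection is optimal).** *Under Assumption 2.3 and with isotropic initial error, exactly one of the following holds.*

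*(a) For all but finitely many $p\in(0,1)$, and for every gain class $\Theta$, the risk $R(\cdot,0)$ has a minimizer on $\Theta$, and every minimizer $\theta^\star$ satisfies*

$$R\big((1-\eta)\theta^\star,\eta\big)<R(\theta^\star,0)\quad\text{for all sufficiently small }\eta>0 .$$

*(b) At every horizon $n$, projection minimizes $\mathbb E\|e_n\|^2$ over all causal rules.*

**Mechanism.** Since $\|V_ik_i\|\ge v_i$, equation (3) shows that tuned gains are at least one. Both terms of (4) then favor momentum. They vanish together only if all gains equal one and each $k_i$ is an eigenvector of $V_i$. In that case the write that removes the most error now also minimizes the future cost. The geometric query time matters because it gives the past and the future the same weights.

**Corollary 3.3 (Geometric criterion).** *In each of the following cases, Theorem 3.2 has no exceptional values of $p$.*

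*(i) Under independent access, (b) holds if and only if every key is an eigenvector of $\Sigma$.*

*(ii) For linearly independent keys under Assumption 2.3, (b) holds if and only if the keys are pairwise orthogonal.*

Part (ii) covers the reconstruction experiments with revisit access in Anonymous (2027, Appendix A.4.2). A single nonorthogonal pair of keys guarantees the ordering observed there.

## 4 Retrieval Risk Ordering under the Associative Query

In this section the keys are independent draws from any law on the unit sphere with $\Sigma=\mathbb E\,kk^\top\succ0$. Write $\sigma_{\min}$ and $\sigma_{\max}$ for the extreme eigenvalues of $\Sigma$. Define the cumulative associative risk and the *misalignment* of the keys:

$$L=\sum_{t\ge0}\mathbb E\,e_t^\top\Sigma e_t,\qquad \omega=\mathbb E\big[(k^\top\Sigma k)(k^\top\Sigma^{-1}k)\big]-1 .$$

The quantity $L$ is the expected total squared error that the memory makes on arriving keys. By Cauchy–Schwarz, $\omega\ge0$, with equality exactly when almost every key is an eigenvector of $\Sigma$.

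**Theorem 4.1 (Momentum below every delta rule).** *Let the keys be independent and the initial error isotropic.*

*(i) Every adaptive delta rule has $L\ge d$, and projection attains $d$.*

*(ii) For every $\eta\in(0,1)$, momentum with constant gain $\theta=1-\eta$ has*

$$L\le d-\Delta(\eta),\qquad \Delta(\eta)=\frac{\eta}{2(1+\eta)}\Big(\omega-\frac{4\eta}{1-\eta}\Big). \tag{5}$$

*Hence it beats every adaptive delta rule whenever $\eta<\omega/(\omega+4)$.*

*(iii) If $\omega=0$, every causal rule has $L\ge d$.*

**Mechanism.** A write along $k$ lowers $\|e\|^2$ by at most the squared residual. A delta rule therefore pays at least one unit of retrieval error for each unit of parameter error it removes. Momentum also moves along earlier keys and is not bound by this accounting. Its saving is a sum of squared commutators with $\Sigma$, and one term of that sum produces $\omega$.

**Size of the advantage.** Suppose every key has mean squared cosine $k^\top\Sigma k\ge\kappa$ with a fresh key. Since $\mathbb E\,k^\top\Sigma^{-1}k=d$, we have $\omega\ge\kappa d-1$. The untuned choice $\theta=\eta=1/2$ then saves at least $(\kappa d-5)/6$, which for large $d$ is a fixed fraction of the total. The largest possible fraction is three quarters.

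**Theorem 4.2 (A sharp factor of four).** *In the same setting, momentum with any constant gain $\theta>0$ and any $\eta\in[0,1)$ has*

$$L\ge\tfrac14\big(1+\sqrt{1-\sigma_{\max}}\big)^2\,d .$$

*The infimum of $L/d$ over dimensions, key laws and $(\theta,\eta)$ equals $1/4$.*

**Corollary 4.3 (Random query time).** *If $(1-p)/p<\sigma_{\min}\Delta(\eta)/d$, the rule in Theorem 4.1(ii) has strictly smaller $R^{\rm assoc}$ than every adaptive delta rule.*

## 5 Mean-Square Rates for General Least Squares

Now replace $P_i$ in (1) by an arbitrary positive semidefinite matrix $H_i$, and use a constant gain. This is stochastic heavy ball on a consistent least-squares problem, with $H_i$ the Hessian of a sample or minibatch. Define its mean-square rate by

$$\lambda(\theta,\eta)=\lim_{n\to\infty}\Big(\sup\mathbb E\big[\|e_n\|^2+\|s_n\|^2\big]\Big)^{1/n},$$

where the supremum is over unit initial states $(e_0,s_0)$. The rate involves no prior on the error and no query time.

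A *first-order rule* has

$$e_n=e_0-\sum_{t\le n}H_{X_t}u_{t,n}$$

with square-integrable, $\mathcal F_{t-1}$-measurable vectors $u_{t,n}$. This includes every method that combines stochastic gradients with prescribed scalar coefficients, each gradient being evaluated at a point chosen before its sample arrives.

**Theorem 5.1 (Rate dichotomy).** *Let the access satisfy Assumption 2.3, or let the Hessians be independent draws from any law with $\mathbb E\|H\|^2<\infty$. Fix $\gamma>0$. Exactly one of the following holds.*

*(a) $\lambda((1-\eta)\gamma,\eta)<\lambda(\gamma,0)$ for all sufficiently small $\eta>0$.*

*(b) There is $C>0$ such that, from an isotropic initial error, every first-order rule has $\mathbb E\|e_n\|^2\ge C\lambda(\gamma,0)^n$ for all $n\ge1$.*

Thus, under these access assumptions, if any first-order rule converges at a faster exponential rate than tuned SGD, then so does heavy ball.

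**Mechanism.** In suitable coordinates, heavy ball is SGD at the effective gain, coupled antisymmetrically to a rapidly decaying variable. The coupling has strength $\sqrt\eta$. Its leading effect on the slowest second-moment mode is a negative square.

**Corollary 5.2.** *Alternative (a) holds in each of the following cases, where $d\ge2$.*

*(i) $H_i=P_i$ for finitely many keys spanning $\mathbb R^d$, the access satisfies Assumption 2.3, and $\gamma\ne1$.*

*(ii) The keys are as in (i), the access is independent, $\gamma=1$, $\Sigma\ne I/d$, and the keys do not split into two mutually orthogonal groups.*

*(iii) $H$ is the empirical second moment of a fresh minibatch of any fixed size from $N(0,\Sigma)$, where $\Sigma\succ0$ is not a multiple of $I$, and $\gamma>0$ is arbitrary.*

The spectral condition in Theorem 5.1 cannot be dropped.

**Proposition 5.3 (Alternating access).** *There are two orthogonal projections $H_1,H_2$ on $\mathbb R^4$ with the following property under strict alternation. The best constant gain has rate $\lambda_0\in(0,1)$, no $\theta>0$ and $\eta\in[0,1)$ give a smaller rate, and a prescribed gain schedule reaches zero error in four steps.*

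## 6 Limitations

The target is fixed and noiseless, and Sections 3 and 4 assume an isotropic initial error. Theorems 3.2 and 5.1 are local in $\eta$, and their advantage can be small. Their baselines do not adapt gains to the history. The explicit margin and the comparison with all adaptive gains require independent keys.

Access that never repeats a key has a negative eigenvalue. This includes the move-on experiments of Anonymous (2027). Formula (4) holds there, but we do not determine its sign. The causal class excludes rules that reweight an old key using later tokens, such as replay and input-dependent momentum gates.

## 7 Conclusion

Under positive reversible access and with isotropic error, per-token momentum improves the reconstruction risk of the tuned delta rule at all but finitely many query rates, unless projection is already optimal. For independent keys, the exceptional dictionaries are the same for the reconstruction risk and the cumulative associative risk. They are the mutually orthogonal unions of tight frames, weighted by the access probabilities.

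## A Proofs for the Reconstruction Query

We use the Perron–Frobenius theorem for cones (Berman & Plemmons, 1994, Chapter 1). It states that if a linear map on a finite-dimensional space preserves a closed pointed convex cone with nonempty interior, then its spectral radius is an eigenvalue with an eigenvector in the cone. We apply it to families of positive semidefinite matrices.

### A.1 Proof of Proposition 3.1

*Step 1: time reversal.* Put $V^{(0)}=I$ and $V^{(n+1)}=T(AV^{(n)}A)$. For the delta rule, with $\Phi=A_{X_{t+n}}\cdots A_{X_{t+1}}$,

$$\mathbb E[\Phi^\top\Phi\mid X_t=i]=V_i^{(n)},\qquad \mathbb E[e_ne_n^\top\mid X_{n+1}=i]=V_i^{(n)}. \tag{6}$$

Both identities follow by induction. For the first, condition on $X_{t+1}$. For the second, condition on $X_n$ and use $\Pr(X_n=j\mid X_{n+1}=i)=T_{ij}$.

*Step 2: smoothness.* By (6),

$$R(\theta,0)=(1-p)\sum_{n\ge1}p^{n-1}\langle I,V^{(n)}\rangle .$$

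A Perron eigenvector of $U\mapsto T(AUA)$ is bounded above by a multiple of $I$. Finite risk therefore forces the spectral radius of this map below $1/p$. So (2) has the unique solution $V=(1-p)\sum_np^nV^{(n)}\succeq(1-p)I$ among symmetric families.

The second-moment operator of $(e_t,s_t)$ is polynomial in $(\theta,\eta)$. At $\eta=0$ it reads only the $ee^\top$ block, so it has the spectral radius just considered. Thus $R$ is analytic near $(\theta,0)$, and its series can be differentiated term by term.

*Step 3: a perturbation formula.* Suppose the recursion is changed to $e_t=A_{X_t}e_{t-1}+\varepsilon f_t$, with $f_t$ being $\mathcal F_t$-measurable. Propagate each $f_t$ to the query and use the first identity in (6). This gives

$$\frac{dR}{d\varepsilon}\Big|_{\varepsilon=0}=2\sum_{t\ge1}p^{t-1}\,\mathbb E\big[e_t^\top V_{X_t}f_t\big]. \tag{7}$$

*Step 4: the gain.* Take $f_t=-\mathbf 1\{X_t=i\}P_ie_{t-1}$. By the second identity in (6), the right side of (7) is

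$$-\frac{2\pi_i}{1-p}\operatorname{tr}(A_iV_iP_iV_i).$$

The trace equals $\|V_ik_i\|^2-\theta_iv_i^2$, which proves (3). We also record

$$\langle V,B\rangle=\sum_i\pi_i\theta_i\big(\|V_ik_i\|^2-\theta_iv_i^2\big),\qquad \langle I,B\rangle=\sum_i\pi_i\theta_i(1-\theta_i)v_i. \tag{8}$$

*Step 5: momentum.* Take $f_1=0$ and $f_t=s_{t-1}=-\theta_{X_{t-1}}P_{X_{t-1}}e_{t-2}$ for $t\ge2$. Conditioning on $(X_{t-1},X_t)=(i,j)$ gives

$$\partial_\eta R=-\frac{2p}{1-p}\sum_{i,j}\pi_iT_{ij}\theta_i\operatorname{tr}(A_jV_jP_iV_iA_i)=-\frac{2p}{1-p}\langle VA,TB\rangle .$$

Now $VA=AVA+B$. By (2) and self-adjointness, $p\langle AVA,TB\rangle=\langle V,B\rangle-(1-p)\langle I,B\rangle$. Hence

$$\partial_\eta R=-\frac{2p}{1-p}\langle B,TB\rangle-\frac{2}{1-p}\langle V,B\rangle+2\langle I,B\rangle .$$

By (3) and (8), the middle term equals $\sum_i\theta_i\partial_{\theta_i}R$. Subtracting it gives (4). ∎

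### A.2 Proof of Theorem 3.2

Call $p$ *aligned* if, for $\theta\equiv1$, every $k_i$ is an eigenvector of $V_i$.

*Step 1: tuned gains are at least one.* The function $R(\cdot,0)$ is a sum of nonnegative polynomials, so it is lower semicontinuous. It is finite at $\theta\equiv1$ and is at least $(1-p)\sum_i\pi_i(1-\theta_i)^2$. It therefore has a minimizer $\theta^\star$ on $\Theta$. If the gain on some cell were below one, (3) shows that raising it would lower the risk. So $\theta_i^\star\ge1$ for all $i$.

*Step 2: momentum helps when $p$ is not aligned.* At $\theta^\star$, both terms of (4) are nonpositive. Suppose both vanish. Then $\theta^\star\equiv1$, $\langle I,B\rangle=0$ and $TB=0$. By (2),

$$\langle V,B\rangle=(1-p)\langle I,B\rangle+p\langle AVA,TB\rangle=0 .$$

Equation (8) gives $\|V_ik_i\|=k_i^\top V_ik_i$ for every $i$, so $p$ is aligned. Thus (4) is strictly negative whenever $p$ is not aligned. If only finitely many $p$ are aligned, (a) holds.

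*Step 3: infinitely many aligned values.* Set $\theta\equiv1$. The vector $(I-P_i)V_ik_i$ is rational in $p$. If it has infinitely many zeros, it vanishes identically. Comparing Taylor coefficients then shows that every $V_i^{(n)}$ commutes with $P_i$.

Since $A_i^2=A_i$, it follows that $V^{(n+1)}=T(V^{(n)}A)$. This is the recursion for the conditional first moment of the product of update matrices. So the error $y_t$ of projection satisfies

$$\mathbb E[y_n\mid\mathcal F_t]=V^{(n-t)}_{X_t}y_t .$$

The key $k_{X_t}$ is an eigenvector of $V^{(n-t)}_{X_t}$ and is orthogonal to $y_t$. Hence $\mathbb E[k_{X_t}^\top y_n\mid\mathcal F_t]=0$ for $1\le t\le n$.

For a causal rule, $e_n-y_n$ is a combination of the $k_{X_t}$ with $\mathcal F_t$-measurable coefficients. Therefore $\mathbb E[(e_n-y_n)^\top y_n]=0$, and

$$\mathbb E\|e_n\|^2=\mathbb E\|y_n\|^2+\mathbb E\|e_n-y_n\|^2 .$$

This proves (b). The alternatives exclude each other because momentum is causal and every gain class contains projection. ∎

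### A.3 Proof of Corollary 3.3

In each case we show that one aligned value of $p$ implies the stated condition, and that the condition makes every $p$ aligned.

(i) Under independent access, $V$ does not depend on the state. If $p$ is aligned, $V$ commutes with every $P_i$, and (2) becomes $V=(1-p)I+pV(I-\Sigma)$. So $V$ is an injective function of $\Sigma$, and the two matrices have the same eigenvectors. Conversely, if every key is an eigenvector of $\Sigma$, induction gives $V^{(n)}=(I-\Sigma)^n$.

(ii) If $p$ is aligned, then $A_iV_iA_i=V_i-v_iP_i$. Solving (2) gives

$$V_i=I-\sum_jw_{ij}P_j,\qquad w_{ij}=v_j\sum_{n\ge1}p^n(T^n)_{ij}>0 .$$

By linear independence, $V_ik_i$ is parallel to $k_i$ only if $k_j^\top k_i=0$ for all $j\ne i$. Conversely, orthogonal keys have commuting projections, so $V_i$ commutes with $P_i$. ∎

## B Proofs for the Associative Query

Here $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, $P=kk^\top$, and $f_t=\mathbb E\,e_t^\top\Sigma e_t$.

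### B.1 The summed second moment

For a constant gain $\theta>0$, put

$$\gamma=\frac{\theta}{1-\eta},\qquad b=\frac{\eta}{1+\eta},\qquad \beta=\frac{2\eta}{1-\eta^2}.$$

Define functions of $\Sigma$ by $g_{-1}=0$, $g_0=I$ and

$$g_t=\big((1+\eta)I-\theta\Sigma\big)g_{t-1}-\eta g_{t-2},\qquad a_t=g_t-\eta g_{t-1}.$$

Variation of constants in (1) gives

$$e_t=a_te_0-\theta\sum_{j=1}^tg_{t-j}(P_{X_j}-\Sigma)e_{j-1}. \tag{9}$$

The vectors $(P_{X_j}-\Sigma)e_{j-1}$ are martingale differences.

Call the parameters *mean-stable* if $\theta\sigma_{\max}<2(1+\eta)$. This is the condition for all characteristic roots of the recursion to lie in the open unit disc.

Finite $L$ implies mean stability. Indeed, (9) then gives $a_t\to0$. For $\eta=0$ this is the claim. For $\eta>0$, the recursion for $a_t$ starts from the pair $(1,1)$ in each eigendirection. This pair is a cyclic vector for the companion matrix, because $1$ is not a characteristic root. Hence both roots have modulus below one.

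Assume mean stability. At an eigenvalue $\sigma$ of $\Sigma$, summing the recursion against its lags gives the standard identities

$$\sum_tg_t^2=\frac{1+\eta}{(1-\eta)\,\theta\sigma\,(2+2\eta-\theta\sigma)},\qquad \sum_tg_tg_{t-1}=\frac{1+\eta-\theta\sigma}{1+\eta}\sum_tg_t^2 .$$

Define two self-adjoint maps, both preserving positive semidefiniteness:

$$\mathcal G(Y)=\theta^2\sum_{t\ge0}g_tYg_t,\qquad \mathcal N(Y)=\mathbb E[(P-\Sigma)Y(P-\Sigma)].$$

The scalar identities show that, for every function $Y$ of $\Sigma$,

$$\mathcal G(Y)=DY,\qquad D=\Big(\tfrac2\gamma\Sigma-(1-2b)\Sigma^2\Big)^{-1}, \tag{10}$$

and that $\sum_ta_t^2=\gamma^{-2}\mathcal G(I+\gamma\beta\Sigma)$.

Let $M=\sum_{t\ge0}\mathbb E\,e_te_t^\top$, so that $L=\langle\Sigma,M\rangle$. By (9), whenever $M$ is finite,

$$M=\gamma^{-2}\mathcal G(I+\gamma\beta\Sigma)+\mathcal G\mathcal NM. \tag{11}$$

The partial sums of $M$ satisfy (11) with $\preceq$ in place of equality. So $M$ is finite if $\mathcal G\mathcal N$ has spectral radius below one.

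For a function $Y$ of $\Sigma$, we have $\mathcal NY=\mathbb E[(k^\top Yk)P]-\Sigma^2Y$. Consequently $Y-\mathcal G\mathcal NY=\mathcal G(\Xi_Y)$, where

$$\Xi_Y=D^{-1}Y-\mathcal NY=\tfrac2\gamma\Sigma(I+b\gamma\Sigma)Y-\mathbb E[(k^\top Yk)P]. \tag{12}$$

If $Y\succ0$ and $\Xi_Y\succ0$, then $\mathcal G\mathcal NY\prec Y$, so $\mathcal G\mathcal N$ has spectral radius below one.

### B.2 Proof of Theorem 4.1

*Step 1: the lower bound for delta rules.* For a unit key and any scalar $c$, we have $\|e+ck\|^2\ge\|e\|^2-(k^\top e)^2$, with equality for projection. Taking expectations and summing gives

$$\sum_{t=0}^nf_t\ge d-\mathbb E\|e_{n+1}\|^2\ge d-f_{n+1}/\sigma_{\min}. \tag{13}$$

If $L<\infty$, then $f_n\to0$, and so $L\ge d$. For projection the first inequality in (13) is an equality, which gives $L=d$. This proves (i).

*Step 2: an exact formula for momentum.* Take $\gamma=1$, which is mean-stable. With $Y=I$, equation (12) gives $\Xi_I=\Sigma+2b\Sigma^2\succ0$. Hence the series

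$$\mathcal K=\sum_{n\ge0}(\mathcal G\mathcal N)^n\mathcal G$$

converges to a self-adjoint map, and

$$\mathcal K(\Sigma+2b\Sigma^2)=I,\qquad M=\mathcal K(I+\beta\Sigma).$$

Put $m_{ij}=\langle\Sigma^i,\mathcal K\Sigma^j\rangle=m_{ji}\ge0$. Pairing the first identity with $I$ and with $\Sigma$ yields

$$m_{01}+2b\,m_{02}=d,\qquad m_{11}+2b\,m_{12}=1 .$$

In particular $m_{11}\le1$. Since $L=m_{01}+\beta m_{11}$ and $\beta-2b=2\eta^2/(1-\eta^2)$,

$$L=d-2b\,(m_{02}-m_{11})+\frac{2\eta^2}{1-\eta^2}\,m_{11}. \tag{14}$$

*Step 3: squared commutators.* Each map $\mathcal J=(\mathcal G\mathcal N)^n\mathcal G$ is self-adjoint. It also has the form $\mathcal J(Y)=\int\Psi Y\Psi^\top d\mu(\Psi)$ for a positive measure $\mu$ on matrices. Therefore

$$\begin{aligned}\int\|\Sigma\Psi-\Psi\Sigma\|_F^2\,d\mu&=\langle\Sigma^2,\mathcal JI\rangle+\langle I,\mathcal J\Sigma^2\rangle-2\langle\Sigma,\mathcal J\Sigma\rangle\\&=2\big(\langle I,\mathcal J\Sigma^2\rangle-\langle\Sigma,\mathcal J\Sigma\rangle\big).\end{aligned}$$

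So every term of $\mathcal K$ contributes nonnegatively to $m_{02}-m_{11}$.

*Step 4: one term suffices.* Keep only $n=1$. Let $x_i$ be the coordinates of $k$ in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i$. By (10), the corresponding eigenvalues of $D$ satisfy $D_i\ge1/(2\sigma_i)$. Thus

$$\begin{aligned}m_{02}-m_{11}&\ge\langle D,\mathcal N(\Sigma^2D)\rangle-\langle\Sigma D,\mathcal N(\Sigma D)\rangle\\&=\mathbb E\big[(k^\top Dk)(k^\top\Sigma^2Dk)-(k^\top\Sigma Dk)^2\big]\\&=\tfrac12\,\mathbb E\sum_{i,j}x_i^2x_j^2D_iD_j(\sigma_i-\sigma_j)^2\\&\ge\tfrac18\,\mathbb E\sum_{i,j}x_i^2x_j^2\Big(\frac{\sigma_i}{\sigma_j}+\frac{\sigma_j}{\sigma_i}-2\Big)=\frac\omega4 .\end{aligned}$$

Inserting this bound and $m_{11}\le1$ into (14) proves (ii).

*Step 5: the converse.* Let $\omega=0$, and let $y_t$ be the error of projection. Independence gives $\mathbb E[y_n\mid\mathcal F_t]=(I-\Sigma)^{n-t}y_t$. The key $k_{X_t}$ is an eigenvector of $\Sigma$ and is orthogonal to $y_t$. Hence $\mathbb E[k_{X_t}^\top\Sigma y_n\mid\mathcal F_t]=0$.

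Every causal rule therefore has $\mathbb E[(e_n-y_n)^\top\Sigma y_n]=0$, and so $f_n\ge\mathbb E\,y_n^\top\Sigma y_n$. Summing over $n$ proves (iii). ∎

### B.3 Proof of Theorem 4.2

*Step 1: a conservation law.* We may assume $L<\infty$. Take $Y=(I+b\gamma\Sigma)^{-1}$, for which $\Xi_Y=\mathbb E[(2/\gamma-k^\top Yk)P]$. Pairing (11) with $\gamma^2D^{-1}Y$ gives

$$\mathbb E\big[(2\gamma-\gamma^2k^\top Yk)\,k^\top Mk\big]=\operatorname{tr}\big(Y(I+\gamma\beta\Sigma)\big). \tag{15}$$

The right side lies in $[d,\,d+\gamma\beta]$, because $\beta\ge b$ and $Y\preceq I$.

*Step 2: the lower bound.* Put $\varepsilon=\sqrt{1-\sigma_{\max}}$. Since $b\le1/2$, we have $k^\top Yk\ge2/(2+\gamma\sigma_{\max})$. Therefore

$$2\gamma-\gamma^2k^\top Yk\le\frac{4\gamma-2\varepsilon^2\gamma^2}{2+\gamma\sigma_{\max}}\le\frac4{(1+\varepsilon)^2}.$$

The last inequality rearranges to $(\varepsilon\gamma-2/(1+\varepsilon))^2\ge0$. Since $L=\mathbb E\,k^\top Mk$, equation (15) gives the stated bound.

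*Step 3: sharpness.* Let $k=(\sqrt\sigma,\sqrt{1-\sigma}\,\xi)$, where $\xi$ is uniform over the signed coordinate vectors of $\mathbb R^{d-1}$. Then $k^\top Yk$ is a constant $y$, and

$$y\le\frac{\sigma}{1+b\gamma\sigma}+1-\sigma .$$

Fix $\gamma$. As $\sigma,\eta\to1$, this bound tends to $2/(2+\gamma)$, uniformly in $d$. So for $\sigma$ and $\eta$ close to one, the parameters are mean-stable and $\gamma y<2$. By (12), $M$ is finite, and (15) gives

$$L\le\frac{d+\gamma\beta}{2\gamma-\gamma^2y}.$$

Let $d\to\infty$ and then $\sigma,\eta\to1$. The resulting bound on $L/d$ is $(2+\gamma)/(4\gamma)$, which tends to $1/4$ as $\gamma\to\infty$. ∎

### B.4 Proof of Corollary 4.3

Put $L_p=\sum_{t\ge0}p^tf_t$. Since $f_0=1$, we have $R^{\rm assoc}=\frac{1-p}{p}(L_p-1)$.

Let $x=(1-p)/(p\sigma_{\min})$, and consider an adaptive delta rule with $L_p<\infty$. Multiplying (13) by $(1-p)p^n$ and summing gives $L_p\ge d-xL_p$. Hence

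$$L_p\ge\frac{d}{1+x}\ge d-xd>d-\Delta(\eta).$$

Momentum has $L_p\le L\le d-\Delta(\eta)$. ∎

## C Proofs for Mean-Square Rates

### C.1 Proof of Theorem 5.1

Put $G=\gamma H$, $A=I-G$ and $\lambda=\lambda(\gamma,0)$. If $\lambda=0$, then (b) holds and (a) fails, so assume $\lambda>0$.

For independent draws from a general law, $T$ is the expectation and the second-moment operators below act on constant matrices. The spaces are therefore finite-dimensional under either access assumption.

*Step 1: antisymmetric coordinates.* Let $\theta=(1-\eta)\gamma$ and $\varepsilon=\sqrt\eta$, and set

$$z=e+\frac{\eta}{1-\eta}\,s,\qquad w=\frac{\varepsilon}{1-\eta}\,s .$$

Then $e=z-\varepsilon w$, and one step multiplies $(z,w)$ by

$$\mathsf A=\begin{pmatrix}A&\varepsilon G\\-\varepsilon G&\varepsilon^2(I+G)\end{pmatrix}.$$

As in (6), second moments conditional on the next state evolve by $N\mapsto T(\mathsf AN\mathsf A^\top)$. The spectral radius of this map is $\lambda_\eta=\lambda((1-\eta)\gamma,\eta)$. By continuity of the spectral radius, $\lambda_\eta\to\lambda$ as $\eta\to0$.

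*Step 2: Perron eigenvectors.* Suppose (a) fails, so that $\lambda_\eta\ge\lambda$ along a sequence $\eta\downarrow0$. Choose positive semidefinite eigenvectors of norm one,

$$N^\eta=\begin{pmatrix}V^\eta&(Y^\eta)^\top\\Y^\eta&Z^\eta\end{pmatrix}.$$

The lower blocks of the eigenvalue equation give

$$Z^\eta=O(\varepsilon^2),\qquad \lambda_\eta Y^\eta=-\varepsilon\,T(GV^\eta A)+O(\varepsilon^2). \tag{16}$$

The upper-left block gives

$$\lambda_\eta V^\eta=T\Big(AV^\eta A+\varepsilon\,GY^\eta A+\varepsilon\,A(Y^\eta)^\top G\Big)+O(\varepsilon^4). \tag{17}$$

Along a subsequence, $V^\eta\to V$, where $V\succeq0$ has norm one and $T(AVA)=\lambda V$. Put $B=GVA$.

*Step 3: a negative square.* Pair (17) with $AVA$, move $T$ across the inner product, and use (16):

$$(\lambda_\eta-\lambda)\langle AVA,V^\eta\rangle=2\lambda\varepsilon\langle B,Y^\eta\rangle+O(\varepsilon^4)=-2\eta\langle B,TB\rangle+o(\eta).$$

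The left side is nonnegative. Hence $\langle B,TB\rangle\le0$, and so

$$T(AVA)=\lambda V,\qquad TB=0,\qquad V\succeq0,\qquad V\ne0. \tag{18}$$

*Step 4: optimality.* Fix a first-order rule and a horizon $n$. Put $x_t=e_0-\sum_{j\le t}H_{X_j}u_{j,n}$, so that $x_n=e_n$. Then

$$x_t=A_{X_t}x_{t-1}+G_{X_t}h_t,\qquad h_t=x_{t-1}-u_{t,n}/\gamma,$$

and $h_t$ is $\mathcal F_{t-1}$-measurable. Expand the square and drop the nonnegative term that is quadratic in $h_t$. By (18),

$$\begin{aligned}\mathbb E[x_t^\top V_{X_t}x_t\mid\mathcal F_{t-1}]&\ge x_{t-1}^\top\big(T(AVA)\big)_{X_{t-1}}x_{t-1}+2h_t^\top(TB)_{X_{t-1}}x_{t-1}\\&=\lambda\,x_{t-1}^\top V_{X_{t-1}}x_{t-1}.\end{aligned}$$

Iterating gives $\mathbb E\|e_n\|^2\ge\lambda^n\langle I,V\rangle/\max_i\|V_i\|$, which is (b). Heavy ball is a first-order rule, so (a) and (b) exclude each other. ∎

### C.2 Proof of Corollary 5.2

First, $\lambda>0$ in all three cases. A positive semidefinite reversible kernel has $T_{ii}>0$, and repeating key $i$ preserves $k_i^\perp$. So $\lambda\ge T_{ii}$ in (i) and (ii). In (iii), the map $V\mapsto\mathbb E[AVA]$ is self-adjoint and nonzero.

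Suppose (a) fails, so that (18) holds. The identities (8) are algebraic and apply to this $V$ as well.

(i) We have $0=\langle I,TB\rangle=\langle I,B\rangle=\gamma(1-\gamma)\sum_i\pi_ik_i^\top V_ik_i$. So $V_ik_i=0$ for all $i$. Then $AVA=V$ and $TV=\lambda V$. Pairing with $I$ gives $\lambda=1$, and irreducibility makes $V$ constant. It annihilates a spanning set of keys, which contradicts $V\ne0$.

(ii) Here $V$ is constant, and $\lambda\langle V,B\rangle=\langle AVA,TB\rangle=0$. By (8), every key is an eigenvector of $V$. The keys span and do not split, so $V$ is a multiple of $I$. Then $I-\Sigma=\lambda I$, which contradicts $\Sigma\ne I/d$.

(iii) For batch size $m$, the equation $TB=0$ and the Gaussian fourth-moment formula give

$$\Sigma V=\gamma\,\mathbb E[HVH]=\gamma\Big[\big(1+\tfrac1m\big)\Sigma V\Sigma+\tfrac1m\operatorname{tr}(\Sigma V)\Sigma\Big]\succ0 .$$

So $V$ is invertible. Since $AVA=VA-B$, equation (18) gives $\lambda V=V(I-\gamma\Sigma)$. Thus $\Sigma$ is a multiple of $I$, a contradiction. ∎

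### C.3 Proof of Proposition 5.3

*Step 1: the example.* Let $k_\pm=(\cos\varphi,\pm\sin\varphi)^\top$ with $c=\cos2\varphi\in(0,1)$. Put

$$H_1=k_+k_+^\top\oplus\operatorname{diag}(1,0),\qquad H_2=k_-k_-^\top\oplus\operatorname{diag}(0,1).$$

Consider the gains $1,\ (1-c^2)^{-1},\ 1,\ 1$. The first three steps annihilate the first block, and the last two annihilate the second.

*Step 2: the spectrum.* The involution $Z=\operatorname{diag}(1,-1)\oplus\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ exchanges $H_1$ and $H_2$ by conjugation. By symmetry take $X_1=1$. With $\vartheta=\theta/(1+\eta)$, the vectors $\tilde e_t=Z^te_t$ satisfy

$$\tilde e_t=(1+\eta)Z(I-\vartheta H_1)\tilde e_{t-1}-\eta\tilde e_{t-2}.$$

The eigenvalues $\mu$ of $Z(I-\vartheta H_1)$ solve

$$\mu^2+\vartheta c\mu+\vartheta-1=0\qquad\text{or}\qquad\mu^2=1-\vartheta. \tag{19}$$

So $r=\sqrt{\lambda(\theta,\eta)}$ is the largest modulus of a root $\zeta$ of $\zeta^2-(1+\eta)\mu\zeta+\eta=0$, over these $\mu$. It is positive because $\vartheta c\ne0$.

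Define $r_0\in(0,1)$ by $2r_0/(1+r_0^2)=c$. At $\eta=0$ and $\theta=1+r_0^2$, all roots of (19) have modulus $r_0$.

*Step 3: no parameters do better.* Suppose $r<1$. The two roots $\zeta$ have product $\eta$, so $\eta\le r^2$. They have sum $(1+\eta)\mu$, so

$$|\mu|\le x:=\frac{r+\eta/r}{1+\eta}<1,\qquad |\operatorname{Im}\mu|\le y:=\frac{r-\eta/r}{1+\eta}.$$

The second equation in (19) gives $\vartheta\le1+y^2$. The first polynomial in (19) is nonnegative at $\mu=-x$, so $x^2-1+\vartheta(1-cx)\ge0$. Together these give

$$c\le\frac{x^2+y^2}{x(1+y^2)}=\frac{2r}{1+r^2}\cdot\frac{(r^4+\eta^2)(1+\eta)}{(r^2+\eta)(r^2+\eta^2)}.$$

In the last fraction, the numerator minus the denominator equals $\eta(1-r^2)(\eta-r^2)\le0$. Hence $c\le2r/(1+r^2)$, that is, $r\ge r_0$. The claim follows with $\lambda_0=r_0^2$. ∎

## D Extended Related Work

**Random-query risk.** The model, the two queries and the emphasis on access modes come from Anonymous (2027). That paper compares fixed continuous-time rules as the keys become collinear. The present results concern per-token updates, arbitrary geometry and tuned baselines, and each dichotomy includes a converse. Exact second-moment recursions are standard for Markov jump linear systems and randomized Kaczmarz (Costa et al., 2005; Agaskar et al., 2014).

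**Does momentum help?** Kidambi et al. (2018), Ganesh et al. (2023) and Morwani et al. (2026) bound the order of the possible improvement. Those bounds are consistent with the strict inequalities proved here. Loizou & Richtárik (2020) prove acceleration for the expected iterate, but their mean-square bound does not improve on SGD. Bollapragada et al. (2025) and Garg & Dereziński (2026) obtain acceleration through minibatching.

The closest analysis of the sign of the effect is by Velikanov et al. (2023). Under a spectral approximation of the noise and power-law spectra, they show that it depends on the convergence phase. The split into $\mathcal G$ and $\mathcal N$ in Appendix B is a matrix form of their generating functions and of the Volterra equations of Paquette & Paquette (2021). Jin et al. (2026) also work with the exact second-moment recursion for independent regressors. What is added here is the sum-of-squares identity (4), the commutator bound (5), and the identification of their degenerate cases with global optimality.

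**Other ideas used.** The energy balance (13) is classical in adaptive filtering (Sayed, 2008) and is closely tied to the worst-case optimality of LMS (Hassibi et al., 1996). The principle that antisymmetric perturbations speed up reversible dynamics is due to Hwang et al. (1993), and it motivates the coordinates of Appendix C.1. Proposition 5.3 uses Young's (1954) optimal relaxation parameter. It is a finite instance of the known resistance of optimal over-relaxation to further polynomial acceleration (Eiermann & Varga, 1993).
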